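# Algorithms for online constrained transport: beating the $\log^2 n$ recourse bound for sparse patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transport plans with prior zeroes when the source agents arrive one at a time. Every source must be served in full at all times, and no target capacity may be exceeded. We give a multilevel scaling algorithm of the Sinkhorn-Knopp (SK) type which re-routes little mass. With $m$ sources, $n$ targets and at most $d$ allowed targets per source, the total change in the plan is $O(\log^{3/2}(2mn)\sqrt{\log 2d})$ per unit of mass. This holds for arbitrary masses, capacities and arrival order. For sparse patterns, it improves on the $O(\log^2 n)$ bound from online matching, which was the best available even for divisible mass. We also prove a lower bound of order $\log n/\log\log n$ for all online algorithms, and a sharp sensitivity bound for the plan with a relaxed marginal.

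## I. Introduction: Online Optimal Transport (OT)

Optimal transport (OT) is a natural model for sharing a divisible resource among many agents. Often, certain pairs of agents may not trade, so that the transport plan has prescribed zeroes. Corless, Quinn, Boufelja and Shorten [1] give SK-type algorithms for this setting. Their motivation is the assignment of electric vehicles (EVs) to energy providers in a large city, and they point out that the size of such problems varies over time.

Their algorithms solve one fixed instance. In operation, however, vehicles arrive while others are already being supplied. A newcomer may find that all of its permitted providers are full. Other vehicles must then be moved, and these may displace still others. A single arrival can force changes along a chain that passes through every provider.

In this paper, we ask how much mass must be moved over a whole sequence of arrivals. This quantity is called the *recourse*. We show that Kullback-Leibler ($KL$) regularization, which is usually introduced for computational reasons, gives a better recourse bound for sparse patterns than the known combinatorial methods.

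## II. Prior work on prior zeroes and on recourse

The behaviour of the SK algorithm when prior zeroes make the marginals infeasible is described in [2]. In [1], the target marginal is relaxed by a $KL$ penalty, and [3] treats more general linear constraints. These works concern a single instance.

Recourse has mostly been studied for matchings, with $n$ indivisible unit sources and unit targets. Grove et al. [4] showed that the total recourse is $\Theta(n\log n)$ when each source has two allowed targets. The bound $O(n\log n)$ is also known for forests and for random arrival order [5]. In general, Bernstein, Holm and Rotenberg [6] proved that shortest augmenting paths achieve $O(n\log^2 n)$. We know of no better bound for general patterns of bounded degree, even when mass is divisible.

If capacities may be exceeded by a factor $1+\varepsilon$, then recourse $O(1/\varepsilon)$ per unit of mass is possible [7], [8]. Entropic regularization has been used for related approximate problems [9], [10]. These bounds are polynomial in $1/\varepsilon$, and so they do not give polylogarithmic recourse with exact capacities.

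Our proof draws on three earlier ideas:

- Targets are sorted by how nearly full they are forced to be. This follows the balanced flows of [6], which go back to [11].
- Spare capacity is used to bound increasing dual variables, as in [7].
- A conservation law is tested against a logarithm, as in Moser's method [12]. Related estimates occur for random walks [13] and electrical flows [14].

The new step is a cascade of regularized plans in which the last two estimates can be combined. The cascade has $O(\log n)$ levels. For bounded degree, each level costs $O(\sqrt{\log n})$ per unit of mass, whereas each scale in [6] costs $O(\log n)$.

Section III specifies the problem, and Section IV presents the algorithm and the main results. Section V treats the sensitivity of the minimizer of [1], where the central estimate takes its simplest form. Section VI proves the recourse bound. Section VII returns to EV charging and proves the lower bound.

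## III. The online transport problem with prior zero-constraints

There are $n$ target agents, with capacities $\tilde v_j>0$. For a set $S$ of targets, write $\tilde v(S)=\sum_{j\in S}\tilde v_j$. Source agents $i=1,\dots,m$ arrive in order. On arrival, source $i$ reveals its mass, $\tilde u_i>0$, and its non-empty set of allowed targets,
$$N_i\equiv\{j:(i,j)\notin\mathcal Z\},\qquad d_i\equiv|N_i|,$$
where $\mathcal Z$ is the set of prior zeroes.

*a) Online plans.* After arrival $i$, we must choose a nonnegative $m\times n$ plan $T(i)$ that vanishes on $\mathcal Z$. Its first $i$ rows have sums $\tilde u_1,\dots,\tilde u_i$, its other rows are zero, and column $j$ has sum at most $\tilde v_j$. The choice may not depend on later arrivals. We assume that the instance is *feasible*, i.e. that such a plan exists for $i=m$. Remark 2 removes this assumption.

*b) Recourse.* With $T(0)=0$ and the entrywise $\ell_1$ norm, define
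$$R\equiv\sum_{i=1}^m\|T(i)-T(i-1)\|_1 .$$
Our bounds involve
$$M\equiv\sum_i\tilde u_i,\qquad H\equiv\frac1M\sum_i\tilde u_i\log(2d_i),\qquad \Lambda\equiv\log(2mn).$$
Note that $\log2\le H\le\log(2n)\le n$.

*c) Regularization.* For $t\ge0$ and $k>0$, let $kl(t|k)\equiv t\log(t/k)-t+k\ge0$. The divergence $KL$ is the sum of these terms over the allowed entries.

We use the supply-demand theorem [15]. It states that given masses can be served within given capacities iff, for every set $S$ of targets, the total mass whose allowed targets all lie in $S$ is at most the capacity of $S$.

## IV. Main result: a multilevel SK algorithm

Let $L\equiv\lceil\log_2n\rceil+1$ and $\varepsilon_\ell\equiv2^{-\ell}$. The algorithm has levels $\ell=1,\dots,L$, and a top level, $L+1$.

Sources are split into *parcels*. A parcel $p$ of source $i$ has a mass $u_p>0$, and it inherits $N_p=N_i$ and $d_p=d_i$. Level $\ell$ holds a set $J_\ell$ of targets and a set of parcels. Initially, all targets are in level 1 and there are no parcels.

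A parcel of level $\ell$ is *confined* to $S\subseteq J_\ell$ if $N_p\cap J_\ell\subseteq S$. Let $u(S)$ be the total mass of these parcels. Each level $\ell\le L$ will satisfy
$$u(S)\le(1-\varepsilon_\ell)\,\tilde v(S)\qquad\text{for all }S\subseteq J_\ell. \tag{1}$$
Equivalently, some plan serves its parcels on $J_\ell$ with column sums at most $(1-\varepsilon_\ell)\tilde v_j$. We call such a plan a *witness*.

The plan actually used by the level is defined by scaling. Each parcel has a potential $\alpha_p$, and each target has a potential $\beta_j$. On entering the level, a parcel is given a *reference row* $z_p\ge0$, indexed by $N_p$. The plan of the level is
$$y_{pj}\equiv\big(k_{pj}\,e^{\alpha_p-\beta_j}-c_p\big)_+,\qquad j\in N_p\cap J_\ell, \tag{2}$$
where $c_p\equiv u_p/d_p$ and $k_{pj}\equiv z_{pj}+c_p$.

Levels pass *blocks* upward. A block consists of a set of targets, a set of parcels, and a plan that serves these parcels on these targets.

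**Algorithm 1.** When source $i$ arrives, set the offered mass to $w=\tilde u_i$, and let the block be empty. For $\ell=1,\dots,L$, do the following.

1. *Receive.* Add the targets and parcels of the block to level $\ell$, with zero potentials. The reference rows of these parcels are their rows in the block's plan, extended by zero.
2. *Accept.* Compute
$$\sigma=\min\{(1-\varepsilon_\ell)\tilde v(S)-u(S):\ N_i\cap J_\ell\subseteq S\subseteq J_\ell\}$$
and $w'=\min\{w,\sigma\}$. If $w'>0$, add a parcel of source $i$ with mass $w'$, zero potential and zero reference row. Replace $w$ by $w-w'$.
3. *Release.* If $w>0$, let $S$ be a set attaining $\sigma$. Otherwise, let $S=\emptyset$. The new block consists of $S$, the parcels confined to $S$, and their rows in a witness. Remove these targets and parcels from level $\ell$.
4. *Rescale.* Apply Algorithm 2 to level $\ell$.

Finally, add the last block, with its plan, to the top level. If $w>0$, add a parcel of source $i$ with mass $w$ there, and serve it along simple augmenting paths. The plan $T(i)$ is the sum of the plans of all levels, with the parcels of each source added together. $\square$

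**Algorithm 2.** Alternate the following steps, and return the limit.

- *Row step.* Increase each $\alpha_p$ by the least amount that makes row $p$ of (2) sum to $u_p$.
- *Column step.* For each column whose sum exceeds $\tilde v_j$, increase $\beta_j$ until the sum equals $\tilde v_j$. $\square$

Our main result is proved in Section VI.

**Theorem 1.** *For every feasible instance, Algorithm 1 is well defined and produces online plans with*
$$R\le M\big(21L\sqrt{H\Lambda}+24\Lambda+4L+2\big)=O\big(M\Lambda^{3/2}H^{1/2}\big).$$

**Remark 1.** Take $n$ unit sources and $n$ unit targets, with average degree $\bar d$. By concavity, $H\le\log(2\bar d)$, and so
$$R=O\Big(n\log^{3/2}n\,\sqrt{\log 2\bar d}\Big).$$
This is $O(n\log^{3/2}n)$ for bounded average degree, and $o(n\log^2n)$ whenever $\bar d=n^{o(1)}$. For denser patterns, it only matches the order of the bound in [6]. Our plans split sources among targets, so we claim no improvement for indivisible matchings.

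**Remark 2.** If the instance may be infeasible, admit from each arriving source the largest mass that keeps it feasible. The servable mass vectors form a polymatroid, in which all maximal vectors have the same sum [16]. The plan therefore transports the largest possible mass at every time, and Theorem 1 applies to the admitted masses.

The lower bound in [4] relies on indivisibility. The next result, proved in Section VII, shows that nearly logarithmic recourse is also necessary for divisible mass.

**Theorem 2.** *Let $k\ge2$ and $n=k^k$. For every online algorithm, possibly randomized, there is a feasible instance with $n$ unit sources, $n$ unit targets and all $d_i\le2^k=n^{o(1)}$, on which*
$$\mathbb E R\ge kn/4=\Omega(n\log n/\log\log n).$$

## V. Properties of the relaxed minimizer, $T^*$

This section is not needed for Theorem 1, but it shows where the square root comes from. Let $K$ be positive off $\mathcal Z$ and zero on $\mathcal Z$, with no zero row or column, and let $\gamma>0$. The problem of [1] is to minimize
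$$KL(T|K)+\gamma KL(T'\mathbf 1|\tilde v)$$
subject to $T\mathbf 1=\tilde u$ and the prior zeroes. By [1, Lemma 2], the minimizer is characterized by the row constraints and
$$t^*_{ij}=k_{ij}e^{\alpha_i-\beta_j},\qquad v_j\equiv\sum_it^*_{ij}=\tilde v_je^{\beta_j/\gamma}. \tag{3}$$

**Theorem 3.** *For every $K$, $\mathcal Z$ and $\tilde v$, and every source $s$,*
$$\Big\|\frac{\partial T^*}{\partial\tilde u_s}\Big\|_1\le\sqrt{(2+3\gamma)\log(1+M/\tilde u_s)}.$$

*Proof.* The row constraints and (3) are the stationarity conditions of
$$\sum_{i,j} k_{ij}e^{\alpha_i-\beta_j}+\gamma\sum_j\tilde v_je^{\beta_j/\gamma}-\sum_i\tilde u_i\alpha_i.$$
Its Hessian is positive definite, so $\alpha$ and $\beta$ are smooth in $\tilde u$. Let $a$ and $b$ be their derivatives with respect to $\tilde u_s$. The derivative of $t^*_{ij}$ is $t^*_{ij}(a_i-b_j)$, and
$$\sum_jt^*_{ij}(a_i-b_j)=\mathbf 1_{i=s},\qquad\sum_it^*_{ij}(a_i-b_j)=v_jb_j/\gamma. \tag{4}$$
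The first equation gives $a_i\ge\min_jb_j$. The second, at a minimizing $j$, then gives $\min_jb_j\ge0$. Summing (4) yields $\sum t^*_{ij}b_j=\gamma$ and $\sum t^*_{ij}a_i=1+\gamma$. In particular, $a_s\le(1+\gamma)/\tilde u_s$.

Let $\tau=(1+\gamma)/M$ and $\psi(x)=\log(1+x/\tau)$. By (4),
$$\sum t^*_{ij}\frac{(a_i-b_j)^2}{a_i+b_j+\tau}\le\sum t^*_{ij}(a_i-b_j)\big(\psi(a_i)-\psi(b_j)\big)\le\psi(a_s).$$
Since $\sum t^*_{ij}(a_i+b_j+\tau)=2+3\gamma$, the Cauchy-Schwarz inequality completes the proof. $\blacksquare$

**Remark 3.** The bound is attained up to a constant factor. Take positive integers $g$ and $D\ge\log g$. Set $\gamma=16g^2D$ and $q=1+1/g$. On the path $0,1,\dots,4gD$, let the even nodes be sources and the odd nodes be targets. Let $K$ have entry $q^r$ on the edge $\{r,r+1\}$, and let $\tilde u,\tilde v$ be its marginals. Then $T^*=K$. For $s=0$, we have $\log(1+M/\tilde u_s)\le5D$, so the bound is at most $16gD$.

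Let $x_r$ be the value of $a$ or $b$ at node $r$. By (4),
$$f_r\equiv q^r(x_r-x_{r+1})=1-\sum_{j\le r,\ j\text{ odd}}v_jx_j/\gamma\in[0,1].$$
Thus $x$ is nonincreasing, its last value is at most $\gamma/M$, and $x_j\le\gamma/M+2gq^{-j}$. As $v_j\le2q^j$, we obtain $v_jx_j/\gamma\le v_j/M+4g/\gamma$. Hence $f_r\ge1-\frac12-\frac14$ for $r<2gD$. The norm of the derivative, $\sum_rf_r$, is therefore at least $gD/2$. $\square$

## VI. Recourse of the multilevel SK algorithm

We first show that the algorithm is well defined. We then bound, for each level, the mass to be inserted and the growth of the potentials. These are of order $\varepsilon_\ell M$ and $MH/\varepsilon_\ell$, respectively. Up to a factor $\sqrt\Lambda$, the movement of the plan is governed by their geometric mean, in which $\varepsilon_\ell$ cancels.

**Lemma 1.** *Condition (1) always holds. A released block fills each of its targets to exactly $(1-\varepsilon_\ell)\tilde v_j$. If a source has a parcel in level $\ell$, or offers positive mass to level $\ell$, then all its allowed targets lie in levels $\ell$ and above.*

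*Proof.* We use induction over the steps. In Step 1, a witness and the plan of the received block together form a new witness, because $\varepsilon_{\ell-1}>\varepsilon_\ell$. Step 2 preserves (1) by the choice of $w'$.

In Step 3, we have $u(S)=(1-\varepsilon_\ell)\tilde v(S)$. A witness therefore fills $S$ with the confined parcels, and places no other parcel there. Its remaining rows are a witness for the reduced level.

Finally, targets only move upward, and mass passes above level $\ell$ only when all its allowed targets in $J_\ell$ do so too. $\blacksquare$

Write $h_p\equiv\log(2d_p)$. Since $(u_p+c_p)/k_{pj}\le d_p+1\le2d_p$, equation (2) shows that
$$\alpha_p\le\beta_j+h_p\qquad\text{for all }j\in N_p\cap J_\ell, \tag{5}$$
whenever row $p$ has sum at most $u_p$.

**Lemma 2.** *Every call of Algorithm 2 starts with row sums at most $u_p$ and column sums at most $\tilde v_j$, and it converges. In the limit, the row sums equal $u_p$ and the column sums are at most $\tilde v_j$. Column $j$ has sum $\tilde v_j$ if $\beta_j$ increased during the call.*

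*Proof.* By Lemma 1, the parcels already in the level have no allowed target in the received block. By (2), each received parcel has $y_p=z_p$, and a parcel created in Step 2 has $y_p=0$. Step 3 only deletes entries. The first claim follows by induction over the arrivals.

By (1) with $S=\emptyset$, every parcel has an allowed target in $J_\ell$. Column steps only decrease row sums. Hence the row steps are well defined.

The potentials are nondecreasing. Let $S$ be the set of targets with $\beta_j\to\infty$. Once $\beta_j$ has been increased, column $j$ has sum at least $\tilde v_j$ for the rest of the call. If $p$ is not confined to $S$, then $\alpha_p$ is bounded by (5), so eventually $p$ sends nothing to $S$. Therefore $\tilde v(S)\le u(S)$, and (1) forces $S=\emptyset$.

Thus all potentials converge. The remaining claims follow by continuity. $\blacksquare$

Let $V_\ell$ be the total capacity released by level $\ell$ during the run. Let $W_\ell$ be the total mass $w$ offered to level $\ell$, not counting blocks. At the start of a call of Algorithm 2, the *deficit* of parcel $p$ is $\delta_p\equiv u_p-\sum_jy_{pj}$. Let $U_\ell$ be the sum of all deficits over all calls at level $\ell$.

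**Lemma 3.** *For $\ell\le L$, we have $V_\ell\le2M$, $W_{\ell+1}\le2\varepsilon_\ell M$ and $U_\ell\le6\varepsilon_\ell M$.*

*Proof.* The total mass that passes above level $\ell$ is $(1-\varepsilon_\ell)V_\ell+W_{\ell+1}$. It is at most $M$, so $V_\ell\le2M$. By Lemma 1, all its allowed targets have been released by level $\ell$. By feasibility, it is therefore at most $V_\ell$. Hence $W_{\ell+1}\le\varepsilon_\ell V_\ell\le2\varepsilon_\ell M$. Since $W_1=M$, we also have $W_\ell\le4\varepsilon_\ell M$ for every $\ell$.

After Step 2, the total deficit is $w'$. Step 3 removes parcels of mass $(1-\varepsilon_\ell)\tilde v(S)$, and plan entries of total mass at most $\tilde v(S)$. The deficit is then at most $w'+\varepsilon_\ell\tilde v(S)$. Summing gives $U_\ell\le W_\ell+\varepsilon_\ell V_\ell\le6\varepsilon_\ell M$. $\blacksquare$

For the next two lemmas, fix $\ell\le L$ and write $\varepsilon=\varepsilon_\ell$. Regard whatever remains in the level after the last arrival as one final block, equipped with a witness. Every parcel and target that enters the level then leaves in exactly one block. Let $\bar\alpha_p$ and $\bar\beta_j$ be the potentials on leaving. No mass enters a level twice, so
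$$\sum_pu_p\le M,\qquad\sum_pu_ph_p\le MH, \tag{6}$$
where the sums run over all parcels that ever enter the level.

**Lemma 4.** $A\equiv\sum_pu_p\bar\alpha_p\le2MH/\varepsilon$.

*Proof.* For a row $x\ge0$ indexed by $N_p$, with sum $u_p$, let
$$r_p(x)\equiv\sum_{j\in N_p}kl(x_j+c_p\,|\,k_{pj}).$$
We have $\sum_j(x_j+c_p)=2u_p\ge\sum_jk_{pj}$ and $(x_j+c_p)/k_{pj}\le2d_p$. Hence $0\le r_p(x)\le2u_ph_p$. Define
$$\phi_p\equiv\min_x\Big\{\sum_jx_j\beta_j+r_p(x)\Big\},$$
where the minimum is over such rows supported on $N_p\cap J_\ell$. While $p$ is in the level, this set can only shrink, by Lemma 1, and $\beta$ can only increase. Thus $\phi_p$ is nonnegative and nondecreasing in time.

Consider a call of Algorithm 2 which ends with potentials $\alpha',\beta'$ and plan $y'$. Let $b_j\ge0$ be the increase of $\beta_j$ in this call. By (2),
$$\beta'_j+\log\frac{y'_{pj}+c_p}{k_{pj}}\ge\alpha'_p,$$
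with equality if $y'_{pj}>0$. These are the optimality conditions for $\phi_p$, so $y'_p$ attains the minimum after the call. It is also admissible before the call. Hence the call increases $\phi_p$ by at least $\sum_jy'_{pj}b_j$. By Lemma 2, these amounts sum over $p$ to $\sum_j\tilde v_jb_j$. Summing over all calls gives
$$B\equiv\sum_j\tilde v_j\bar\beta_j\le\sum_p\bar\phi_p, \tag{7}$$
where $\bar\phi_p$ is the value just before the block containing $p$ is removed.

Let $\bar z_p$ be the row of $p$ in the plan of that block. It is supported on targets which leave at the same moment as $p$. Moreover, $\sum_p\bar z_{pj}\le(1-\varepsilon)\tilde v_j$. Using $\bar z_p$ in the definition of $\bar\phi_p$, we obtain from (6) and (7) that
$$B\le\sum_{p,j}\bar z_{pj}\bar\beta_j+2MH\le(1-\varepsilon)B+2MH.$$
Thus $B\le2MH/\varepsilon$. Finally, averaging (5) with the weights $\bar z_{pj}$ gives
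$$A\le(1-\varepsilon)B+MH\le2MH/\varepsilon.\qquad\blacksquare$$

**Lemma 5.** *The calls of Algorithm 2 at level $\ell$ change its plan, in total $\ell_1$ norm, by at most $24\varepsilon M\Lambda+21M\sqrt{H\Lambda}$.*

*Proof.* Let $\tau=1/m$ and $\psi(x)=\log(1+x/\tau)$. Suppose that a call changes the plan from $y$ to $y'$, and increases the potentials by $a_p\ge0$ and $b_j\ge0$. Put
$$\Delta_{pj}=y'_{pj}-y_{pj},\qquad\lambda_{pj}=|\psi(a_p)-\psi(b_j)|.$$

We first bound the movement weighted by $\lambda$. By (2), $\Delta_{pj}$ is zero or has the sign of $a_p-b_j$. Hence
$$\sum_{p,j}|\Delta_{pj}|\lambda_{pj}=\sum_p\delta_p\psi(a_p)-\sum_j\psi(b_j)\sum_p\Delta_{pj}\le\sum_p\delta_p\psi(a_p).$$
The inequality holds because a column with $b_j>0$ ends the call full, so its sum has not decreased.

Let $E$ be the sum of the left side over all calls. Since $\delta_p\le u_p$, the sum of $\delta_pa_p$ over all parcels and calls is at most $A$. Jensen's inequality gives $E\le U_\ell\log(1+mA/U_\ell)$, read as zero if $U_\ell=0$. This expression increases with $U_\ell$ and with $A$. By Lemmas 3 and 4,
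$$E\le6\varepsilon M\log\Big(1+\frac{mH}{3\varepsilon^2}\Big)\le24\varepsilon M\Lambda, \tag{8}$$
where we used $H\le n$ and $\varepsilon\ge1/(4n)$.

Entries with $\lambda_{pj}>1$ contribute at most $E$ to the total movement. Now suppose that $\lambda_{pj}\le1$. Then
$$|a_p-b_j|\le(a_p+\tau)(e^{\lambda_{pj}}-1)\le2(a_p+\tau)\lambda_{pj}.$$
By (2), $\log(y_{pj}+c_p)$ is a 1-Lipschitz function of $\alpha_p-\beta_j$. With $g_{pj}\equiv\max\{y_{pj},y'_{pj}\}+c_p$, it follows that $|\Delta_{pj}|\le g_{pj}|a_p-b_j|$. Therefore
$$|\Delta_{pj}|^2\le2g_{pj}(a_p+\tau)\cdot|\Delta_{pj}|\lambda_{pj}. \tag{9}$$

We have $\sum_jg_{pj}\le3u_p$, and there are $m$ calls. The sum of $2g_{pj}(a_p+\tau)$ over all entries and calls is thus at most
$$6(A+M)\le18MH/\varepsilon,$$
since $H/\varepsilon\ge2\log2>1$. By (8), (9) and the Cauchy-Schwarz inequality, the entries with $\lambda_{pj}\le1$ contribute at most
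$$\sqrt{(18MH/\varepsilon)(24\varepsilon M\Lambda)}\le21M\sqrt{H\Lambda}.\qquad\blacksquare$$

### A. Proof of Theorem 1

Consider first the top level. By Lemma 1, it contains all the allowed targets of its parcels. By feasibility, some plan $y^*$ serves these parcels there, including a new parcel of mass $w$.

Let $y$ be the current plan of the top level. Decompose the flow $y^*-y$ into simple paths and cycles that agree with its sign on every entry. The paths starting at the new parcel have total weight $w$, and they end at targets whose column sums are larger in $y^*$ than in $y$. Adding only these paths to $y$ serves the new parcel. It preserves nonnegativity, the other row sums and the capacity constraints.

Each path has at most $2n$ edges. By Lemma 3, these augmentations cost at most
$$2nW_{L+1}\le4n\varepsilon_LM\le2M$$
in total.

After each arrival, every target lies in exactly one level, and the parcels of each source add up to its mass. Together with Lemma 2, this shows that $T(i)$ is a valid plan.

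Apart from rescaling and augmentation, the plan changes only when a block moves upward. The columns in $S$ are then deleted and replaced by the block's plan, at a cost of at most $2\tilde v(S)$. For level $\ell$, these costs total at most $2V_\ell\le4M$.

Adding parcels together does not increase $\ell_1$ distances. By the triangle inequality and Lemma 5,
$$R\le2M+\sum_{\ell=1}^L\big(4M+24\varepsilon_\ell M\Lambda+21M\sqrt{H\Lambda}\big).$$
The result follows because $\sum_\ell\varepsilon_\ell<1$. $\blacksquare$

## VII. Example: unavoidable re-routing in the sharing economy

In the setting of [1], the sources are EVs and the targets are energy providers. Suppose that each EV may use a bounded number of nearby providers. By Theorem 1, all demands can be met at all times while a unit of demand is reassigned $O(\Lambda^{3/2})$ times on average. No forecast of the arrivals is needed. The following arrangement shows that repeated reassignment cannot be avoided in general.

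*Proof of Theorem 2.* Place a unit provider at each point of $\{1,\dots,k\}^k$. First, for each $x\in\{1,\dots,k-1\}^k$, a *flexible* unit EV arrives, with allowed set $x+\{0,1\}^k$. Each later EV has unit mass and only one allowed provider, and is said to *pin* that provider. Call a provider *closed* if the arrivals so far force one particular EV to fill it.

The pins are generated by a recursive procedure, $\mathrm{Fill}(F,I)$. At depth $r$, the set $F$ consists of the providers with given first $r$ coordinates, and $I$ consists of the flexible EVs with given first $r$ coordinates. On entry, all the allowed providers of $I$ outside $F$ are closed by other EVs. On exit, all of $F$ will be closed. We start at depth 0, with all providers and all flexible EVs.

If $r=k$, the single EV in $I$ must fill the single provider in $F$, and there is nothing to do. Otherwise, let $F_s$ and $I_s$ be the slices on which coordinate $r+1$ equals $s$, and toss a fresh fair coin.

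- On heads, pin all of $F_1$. Then call $\mathrm{Fill}(F_{s+1},I_s)$ for $s=1,\dots,k-1$.
- On tails, pin all of $F_k$. Then call $\mathrm{Fill}(F_s,I_s)$ for $s=k-1,\dots,1$.

The allowed providers of $I_s$ within $F$ lie in $F_s\cup F_{s+1}$, so the entry and exit conditions follow by induction. The procedure pairs each EV with a different provider and uses all providers. The instance is therefore feasible, with $m=n$.

Fix a flexible EV $x$ and a depth $r<k$, and consider the call at depth $r$ that contains $x$. Just before the toss, the mass of $x$ is divided between two values of coordinate $r+1$. When the call at depth $r+1$ containing $x$ begins, all this mass must be at the value selected by the coin. The coin is independent of the earlier plan, so the expected mass at the wrong value is $1/2$. Hence the row of $x$ changes by at least 1 in expected $\ell_1$ norm between these two times.

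For fixed $x$, these $k$ time intervals are disjoint. Therefore
$$\mathbb ER\ge k(k-1)^k\ge kn/4,$$
and some outcome of the coins gives the required instance. $\blacksquare$

## VIII. Conclusions

We have presented an SK-type algorithm that maintains an exactly feasible transport plan with prior zeroes as sources arrive. For sparse patterns, its recourse per unit of mass is of order $\log^{3/2}n$, where the previous bound was $\log^2n$. The proof balances the mass inserted at each level against the growth of its potentials.

Several questions remain open. The upper and lower bounds do not meet, and we obtain no improvement for dense patterns or for indivisible sources. Algorithm 1 also controls feasibility and recourse only, and it would be useful to include a transport cost.

## References

[1] M. Corless, A. Quinn, S. Boufelja Y. and R. Shorten, "Algorithms for constrained optimal transport," arXiv:2404.00003, 2024.

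[2] A. Baradat and E. Ventre, "Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution," arXiv:2207.02977, 2022.

[3] A. Langbridge, M. Corless and R. Shorten, "Sinkhorn-Knopp balancing with generalised martingale-type constraints," arXiv:2606.26739, 2026.

[4] E. F. Grove, M.-Y. Kao, P. Krishnan and J. S. Vitter, "Online perfect matching and mobile computing," in *Proc. WADS*, 1995.

[5] K. Chaudhuri, C. Daskalakis, R. D. Kleinberg and H. Lin, "Online bipartite perfect matching with augmentations," in *Proc. IEEE INFOCOM*, 2009.

[6] A. Bernstein, J. Holm and E. Rotenberg, "Online bipartite matching with amortized $O(\log^2n)$ replacements," *J. ACM*, vol. 66, 2019.

[7] A. Gupta, A. Kumar and C. Stein, "Maintaining assignments online: matching, scheduling, and flows," in *Proc. SODA*, 2014.

[8] R. Krishnaswamy, S. Li and V. Suriyanarayana, "Online unrelated-machine load balancing and generalized flow with recourse," in *Proc. STOC*, 2023.

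[9] S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak, "Chasing positive bodies," in *Proc. FOCS*, 2023.

[10] A. Jambulapati, Y. Jin, A. Sidford and K. Tian, "Regularized box-simplex games and dynamic decremental bipartite matching," arXiv:2204.12721, 2022.

[11] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[12] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[13] N. Th. Varopoulos, "Long range estimates for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[14] A. Schild, S. Rao and N. Srivastava, "Localization of electrical flows," in *Proc. SODA*, 2018.

[15] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
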